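# Sharp error bounds and the delay of conjugate gradients for symmetric positive semidefinite least-squares problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The cgSLS algorithm of Dostál and Pospíšil for least-squares problems with a symmetric positive semidefinite matrix is analysed in exact arithmetic. For each regular condition number $\kappa>1$ and each step, a closed-form bound $U$ on the relative energy error is given, and the worst error is shown to lie between $U-U^3$ and $U$. The algorithm is then compared, problem by problem, with the conjugate gradient method for the projected consistent system. For $\kappa\ge2$ and a small relative precision $\varepsilon$, it is proved that cgSLS needs at most $\frac12\sqrt\kappa\,(\ln\ln(1/\varepsilon)+O(1))$ additional iterations. The largest possible delay is determined up to rounding and a term that is $o(\sqrt\kappa)$ as $\varepsilon\to0$, uniformly in $\kappa\ge2$.

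**KEYWORDS** Semidefinite least-squares; conjugate gradients; sharp error bounds; Zolotarev problem

**AMS SUBJECT CLASSIFICATIONS** Primary: 65F10; Secondary: 65F20, 41A50

## 1. Introduction

We consider the computation of the minimum-norm solution $\hat x=A^\dagger b$ of

$$\min_x\|Ax-b\|, \tag{1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive semidefinite, $Ab\neq0$, and $b$ need not belong to the range $\mathrm{Im}A$. Let $Q$ be the orthogonal projector onto $\mathrm{Im}A$. Let $\kappa$ be the regular condition number of $A$, that is, the ratio of its largest and smallest non-zero eigenvalues. We exclude the trivial case $\kappa=1$ and put

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad g=\ln\frac1\rho,\qquad \sigma=\frac{\sinh g}{g}.$$

Variants of the conjugate gradient (CG) method for (1) were developed by Calvetti, Reichel, and Zhang [1] and by Fischer, Hanke, and Hochbruck [6]. For methods based on MINRES, see Choi, Paige, and Saunders [3] or Liu, Milzarek, and Roosta [14]. The behaviour of unmodified CG is studied by Lim, Liu, and Roosta [13].

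The cgSLS algorithm of Dostál and Pospíšil [4] starts from zero and minimizes the energy error on the Krylov spaces generated by $Ab$. Their main result [4, Theorem 4.1] and its proof give, for the errors $E_i=\|x^i-\hat x\|_A$,

$$E_{2i-1}\le6\rho^iE_0,\qquad E_i\le2(1+i\kappa)\rho^iE_0, \tag{2}$$

and hence the asymptotic rate $\rho$. They also observed in experiments that cgSLS follows, with a delay, the idealized method CGQ, which is CG applied to $Ax=Qb$. The bounds (2) do not control this delay, since CGQ can converge much faster than $\rho^i$.

The underlying minimax problem is older. It asks for the least uniform norm on $[1,\kappa]$ of a polynomial of degree $m$ with $p(0)=1$ and $p'(0)=0$. Its solution is a Zolotarev polynomial, expressed by elliptic functions. For fixed $\kappa$ and $m\to\infty$, the least norm is asymptotic to $2(\rho^{-1}-\rho)m\rho^m$. This goes back to Bernstein; see Eiermann and Starke [5] and Hanke and Hochbruck [10], who constructed asymptotically optimal polynomials. Bounds for non-symmetric singular systems were given by Sidi [16]. Greenbaum, Kyanfar, and Salemi [8] compared DGMRES with GMRES applied to the non-singular part of the matrix.

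Here we first replace (2) by

$$\frac{E_i}{E_0}\le U_{i+1}\le2\Big(1+\frac{4i}{\sqrt\kappa}\Big)\rho^i,\qquad U_m=\frac1{\cosh\big(mg-\operatorname{arsinh}(m\sinh g)\big)}, \tag{3}$$

and show that the worst case is at least $U_{i+1}-U_{i+1}^3$ for all $i$ and $\kappa$. The classical asymptotic formula is a limiting case of these inequalities.

We obtain (3) as a special case of a bound in terms of the actual errors of CGQ, and use that bound to determine the delay. Let $\Delta(\varepsilon,\kappa)$ be the largest number of iterations, over all problems with regular condition number $\kappa$, by which cgSLS can lag behind CGQ in reaching the relative energy error $\varepsilon$. We prove that, as $\varepsilon\to0$ and uniformly in $\kappa\ge2$,

$$\Delta(\varepsilon,\kappa)=\Big\lfloor\frac1g\Big(\ln(4\sigma L)+O\Big(\frac{\ln L}{L}\Big)\Big)\Big\rfloor,\qquad L=\ln\frac1\varepsilon. \tag{4}$$

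We are not aware of an earlier sharp bound on this delay. Exact arithmetic is assumed throughout.

## 2. Error polynomials and Krylov spaces

Scaling $A$ does not change the relative errors, so we assume that its extreme non-zero eigenvalues are $1$ and $\kappa$. We write $\|x\|_A^2=x^TAx$, $\mathcal K^i(A,z)=\mathrm{Span}(z,\dots,A^{i-1}z)$, and $\|p\|_\infty=\max_{[1,\kappa]}|p|$.

The only property of cgSLS that we need is that $x^i$ minimizes $\|x-\hat x\|_A$ on $\mathcal K^i(A,Ab)$ [4, Section 3]. Let $\mathcal P_m$ be the set of real polynomials of degree at most $m$ with $p(0)=1$ and $p'(0)=0$. Since $Ab=A^2\hat x$,

$$E_i=\min_{p\in\mathcal P_{i+1}}\|p(A)\hat x\|_A. \tag{5}$$

The CGQ iterate $x_Q^k$ minimizes the same error on $\mathcal K^k(A,Qb)$. We denote

$$f^k=\hat x-x_Q^k,\qquad F_k=\|f^k\|_A,\qquad r^k=Af^k.$$

Both $E_i$ and $F_k$ are non-increasing. Moreover, $E_0=F_0$ and $F_{i+1}\le E_i$.

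We recall some standard facts on CG (see, e.g. [12]). The residuals $r^j$ are mutually orthogonal, and

$$(f^j)^TAf^l=F^2_{\max(j,l)},\qquad F_k\le2\rho^kF_0. \tag{6}$$

Suppose that $F_{k-1}>0$, let $V$ have the columns $r^j/\|r^j\|$, $0\le j<k$, and put $J=V^TAV$. Then

$$f^k=\pi_k(A)\hat x,\qquad \pi_k(\lambda)=\det(I-\lambda J^{-1}).$$

The polynomial $\pi_k$ is not admissible in (5) because of its slope

$$\tau_k=-\pi_k'(0)=\operatorname{tr}J^{-1}\in(0,k].$$

We also put $\pi_0=1$ and $\tau_0=0$.

The slope plays a central role in the theory of regularization by CG [9]. An inequality of Nemirovskii, in the form given by Hucker and Reiß [11, Proposition 4.6 and Lemma 4.7], yields $\tau_k\le2\ln(F_0/F_k)$. The next lemma reduces the coefficient of the logarithm to $1/(g\sqrt\kappa)\le1/2$, which is what (4) requires.

**Lemma 2.1:** *If $k\ge1$ and $F_{k-1}>0$, then*

$$\tau_k\le1+\sum_{l=0}^{k-2}\frac{F_l-F_{l+1}}{F_l+F_{l+1}}\le1+\frac1{g\sqrt\kappa}\ln\frac{2F_0}{F_{k-1}}. \tag{7}$$

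**Proof:** The matrix $A^{1/2}VJ^{-1}V^TA^{1/2}$ is an orthogonal projector and the columns of $V$ lie in $\mathrm{Im}A$. Hence $VJ^{-1}V^T\preceq A^\dagger$, so that

$$\tau_k\le\operatorname{tr}(V^TA^\dagger V)=\sum_{j=0}^{k-1}\frac{F_j^2}{\|r^j\|^2}.$$

Let us define

$$z=\sum_{l=0}^{k-2}\frac{f^l-f^{l+1}}{F_l+F_{l+1}}+\frac{f^{k-1}}{F_{k-1}}\in\mathrm{Im}A.$$

By (6), the summands are mutually $A$-orthogonal, and for $j<k$

$$(r^j)^Tz=\sum_{l=j}^{k-2}(F_l-F_{l+1})+F_{k-1}=F_j.$$

Bessel's inequality thus gives

$$\tau_k\le\|z\|^2\le\|z\|_A^2=1+\sum_{l=0}^{k-2}\frac{F_l-F_{l+1}}{F_l+F_{l+1}}.$$

The second inequality in (7) is trivial for $k=1$. For $k\ge2$, put $\ell=\ln(F_0/F_{k-1})$ and $\nu=(\ell+\ln2)/g$. Then $k-1\le\nu$ by (6). The $l$th term of the last sum equals $\tanh(\frac12\ln(F_l/F_{l+1}))$. By the concavity of $\tanh$ on $[0,\infty)$, the sum is at most

$$(k-1)\tanh\frac{\ell}{2(k-1)}\le\nu\tanh\frac\ell{2\nu}\le\nu\tanh\frac g2=\frac\nu{\sqrt\kappa}.\qquad\blacksquare$$

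The following divided-difference identity serves for both the upper and the lower bounds.

**Lemma 2.2:** *For nodes $1\le\lambda_1<\dots<\lambda_M\le\kappa$, let*

$$w(\lambda)=\prod_{j=1}^M\Big(1-\frac\lambda{\lambda_j}\Big),\qquad c_j=\frac1{\lambda_j^2|w'(\lambda_j)|},\qquad\Lambda=\sum_{j=1}^M\frac1{\lambda_j}.$$

*Let $R(\lambda)=p(\lambda)+r/(\lambda-\xi)$, where $p$ is a real polynomial of degree at most $M$, $r\ge0$, and $\xi<0$. Then*

$$\sum_{j=1}^M(-1)^{j-1}c_jR(\lambda_j)\ge R'(0)+\Lambda R(0), \tag{8}$$

*with equality if $r=0$.*

**Proof:** The function $R/(\lambda^2w)$ is $O(\lambda^{-2})$ at infinity, so its residues sum to zero. They are $(-1)^jc_jR(\lambda_j)$ at $\lambda_j$, $R'(0)+\Lambda R(0)$ at zero, and $r/(\xi^2w(\xi))\ge0$ at $\xi$. ∎

## 3. Comparison polynomials

We use the substitution

$$\lambda=\lambda(t)=\frac{\kappa+1}2-\frac{\kappa-1}2\cosh t.$$

Primes denote derivatives with respect to $\lambda$, and dots those with respect to $t$. Since $\cosh g=(\kappa+1)/(\kappa-1)$ and $\sinh g=2\sqrt\kappa/(\kappa-1)$, we have

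$$\lambda(g)=0,\qquad\dot\lambda(g)=-\sqrt\kappa.$$

For $t=\mathrm i\theta$, $0\le\theta\le\pi$, the value $\lambda(t)$ increases from $1$ to $\kappa$. The relation $C_m(\lambda)=\cosh mt$ defines the shifted Chebyshev polynomial of degree $m$, and $\|C_m\|_\infty=1$.

For $\gamma>0$, let

$$B(t)=\frac{\cosh\gamma\cosh t-1}{\cosh\gamma-\cosh t},\qquad D(t)=\frac{\sinh\gamma\sinh t}{\cosh\gamma-\cosh t}.$$

Then $B^2-D^2=1$. We can therefore write

$$B(\mathrm i\theta)=\cos\psi(\theta),\qquad D(\mathrm i\theta)=\mathrm i\sin\psi(\theta),$$

where $\psi:[0,\pi]\to[0,\pi]$ is continuous, $\psi(0)=0$, and $\psi(\pi)=\pi$.

The function $\psi$ is the phase of a Blaschke factor. Approximating Zolotarev polynomials by means of such factors is a classical idea; see [5, 15]. The next lemma combines it with a weight of Bernstein–Szegő type.

**Lemma 3.1:** *Let $k\ge0$ and $m\ge1$ be integers with $M=k+m\ge2$, let $0<\delta\le1$, and let $\gamma>0$. Put*

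$$X=\cosh kt\cosh mt+\delta\sinh kt\sinh mt,\qquad Y=\cosh kt\sinh mt+\delta\sinh kt\cosh mt,$$

$$\omega=Y/X,\qquad T=\omega(\gamma),\qquad G(\theta)=(\cos^2k\theta+\delta^2\sin^2k\theta)^{1/2}.$$

*Then the following statements hold:*

(i) *The relation $\Pi(\lambda)=TBX-DY$ defines a polynomial of degree at most $M$, and $\|\Pi\|_\infty\le1$.*

(ii) *There are $0=\theta_1<\dots<\theta_M=\pi$ such that the nodes $\lambda_j=\lambda(\mathrm i\theta_j)$ satisfy*

$$(-1)^{j-1}\Pi(\lambda_j)\ge T\,G(\theta_j),\qquad\sum_{j=1}^M\frac1{\lambda_j}\ge\frac M{\sqrt\kappa}-\frac32. \tag{9}$$

(iii) *If $\gamma=g$, then $W(t)=\Pi(\lambda(t))/X(t)$ satisfies*

$$W(g)=\dot\omega(g)\sinh g,\qquad\dot W(g)=-\frac T{2\sinh g}+\frac{\ddot\omega(g)\sinh g+\dot\omega(g)\cosh g}2. \tag{10}$$

**Proof:** (i) For real $t$,

$$\omega(t)=\tanh(mt+\beta(t)),\qquad\tanh\beta(t)=\delta\tanh kt, \tag{11}$$

so $0<T<1$. The numerator

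$$T(\cosh\gamma\cosh t-1)X-\sinh\gamma\sinh t\;Y$$

is a polynomial in $\cosh t$ of degree at most $M+1$, and it vanishes at $t=\gamma$. Thus $\Pi$ is a polynomial of degree at most $M$.

The number $(\cos k\theta+\mathrm i\delta\sin k\theta)e^{-\mathrm ik\theta}$ has positive real part and equals one at $\theta=0,\pi$. Hence

$$(\cos k\theta+\mathrm i\delta\sin k\theta)e^{\mathrm im\theta}=G(\theta)e^{\mathrm i\Phi(\theta)},$$

where $\Phi$ is continuous, $|\Phi-M\theta|<\pi/2$, $\Phi(0)=0$, and $\Phi(\pi)=M\pi$. It follows that $X(\mathrm i\theta)=G\cos\Phi$ and $Y(\mathrm i\theta)=\mathrm iG\sin\Phi$, so

$$\Pi(\lambda(\mathrm i\theta))=G\,(T\cos\psi\cos\Phi+\sin\psi\sin\Phi). \tag{12}$$

The Cauchy–Schwarz inequality gives $|\Pi|\le G\le1$ on $[1,\kappa]$.

(ii) The continuous function $\Phi-\psi$ runs from $0$ to $(M-1)\pi$. We choose $0=\theta_1<\dots<\theta_M=\pi$ so that it equals $(j-1)\pi$ at $\theta_j$. At these points, (12) gives

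$$(-1)^{j-1}\Pi(\lambda_j)=G\,(T\cos^2\psi+\sin^2\psi)\ge TG.$$

Moreover, $(j-1)\pi\ge M\theta_j-3\pi/2$, so $\theta_j\le(j+\frac12)\pi/M$. Let $\phi(\theta)=1/\lambda(\mathrm i\theta)$ on $[0,\pi]$ and $\phi(\theta)=0$ for $\theta>\pi$. This function is non-increasing, is bounded by one, and has integral $\pi/\sqrt\kappa$. Therefore

$$\sum_j\phi(\theta_j)\ge\frac M\pi\int_{3\pi/(2M)}^\infty\phi(\theta)\,d\theta\ge\frac M{\sqrt\kappa}-\frac32.$$

(iii) For $\gamma=g$, we have

$$W(t)=\frac{(\omega(t)-\omega(g))\sinh g\sinh t-T(\cosh(t-g)-1)}{\cosh t-\cosh g}.$$

Formulae (10) follow by expansion at $g$, using

$$\frac{\sinh t}{\cosh t-\cosh g}=\frac1{t-g}+\frac{\coth g}2+O(t-g).\qquad\blacksquare$$

Notice that for $k=0$ the parameter $\delta$ plays no role, $G=1$, and $\omega=\tanh mt$.

We now construct two small polynomials, one with a prescribed value at zero and one with a prescribed slope. Recall $U_m$ from (3) and put

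$$H_m=\frac{2\sqrt\kappa\sinh g}{\cosh mg-1}.$$

**Proposition 3.2:** *For each $m\ge1$, there are real polynomials $p_m$ and $h_m$ of degree at most $m$ such that*

(i) *$p_m(0)=1$, $p_m'(0)=0$, and $\|p_m\|_\infty\le U_m$;*

(ii) *$h_m(0)=0$, $h_m'(0)=1$, and $\|h_m\|_\infty\le H_m$.*

**Proof:** (i) Since $U_1=1$, we may assume $m\ge2$. The quotient $\sinh\gamma/(\cosh\gamma-\cosh g)$ tends to infinity as $\gamma\downarrow g$ and to one as $\gamma\to\infty$. Thus there is $\gamma>g$ with

$$\sinh\gamma=m(\cosh\gamma-\cosh g). \tag{13}$$

For $0<t<\gamma$, write $B=\cosh y(t)$ and $D=\sinh y(t)$. Differentiating $B$, we get $\dot y=\sinh\gamma/(\cosh\gamma-\cosh t)$. Hence

$$\dot y(g)=m,\qquad\sinh y(g)=m\sinh g. \tag{14}$$

Consider the rational function

$$R(\lambda)=B\cosh mt-D\sinh mt. \tag{15}$$

On $[1,\kappa]$ it equals $\cos(m\theta-\psi)$, so $|R|\le1$ there. Near $t=g$ it equals $\cosh(mt-y(t))$, so (14) gives

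$$R(0)=1/U_m,\qquad R'(0)=0.$$

Its denominator $\cosh\gamma-\cosh t$ is a positive multiple of $\lambda-\xi$, where $\xi=\lambda(\gamma)<0$. Its numerator has degree at most $m+1$ and takes the value $e^{-m\gamma}\sinh^2\gamma>0$ at $\xi$. Thus $R$ has the form required in Lemma 2.2 with $M=m$.

Let $p_m$ minimize $\|p\|_\infty$ on $\mathcal P_m$. The functions $\lambda^2,\dots,\lambda^m$ form a Haar system on $[1,\kappa]$. By the alternation theorem [2, Chapter 3], $p_m$ takes the values $\pm\|p_m\|_\infty$ alternately at some $m$ nodes of this interval. Applying Lemma 2.2 with these nodes to $p_m$ and to $R$, we get

$$\|p_m\|_\infty\sum_jc_j=\Lambda,\qquad\sum_jc_j\ge\Lambda/U_m.$$

This proves (i).

(ii) Denote $u=mg$, $a=m\sinh g$, $C=\cosh u$, and $S=\sinh u$. If $S\le2a$, take $h_m=\sqrt\kappa\,(C-C_m)/(mS)$. It has the required value and slope at zero, and

$$\|h_m\|_\infty=\frac{\sqrt\kappa\,(C+1)}{mS}=\frac{\sqrt\kappa\,S}{m(C-1)}\le H_m.$$

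Let $S>2a$. Then $m\ge2$ and $\sinh u>2u$, so $a\ge u>2$. Take $\Pi$ from Lemma 3.1 with $k=0$ and $\gamma=g$, and put $h=\Pi-aC^{-2}C_m$. By (10), $W(g)=a/C^2$, so $h=X\,(W-W(g))$. It follows that $h(0)=0$, $\|h\|_\infty\le1+a/C^2$, and $h'(0)=-C\dot W(g)/\sqrt\kappa$. Using (10) again, we get

$$2\sqrt\kappa\sinh g\;h'(0)=S+\frac aC\,(2a\tanh u-\cosh g).$$

Since $2a\tanh u\ge\frac32a\ge2+\sinh g\ge1+\cosh g$, the right-hand side is at least

$$S+a/C\ge(C-1)(1+a/C^2).$$

Thus $h_m=h/h'(0)$ satisfies (ii). ∎

## 4. Convergence and error bounds

We can now bound the error of cgSLS by the error of any earlier CGQ iterate.

**Theorem 4.1:** *Let $k,d\ge0$, and assume $F_{k-1}>0$ if $k\ge1$. Then*

$$E_{k+d}\le(U_{d+1}+\tau_kH_{d+1})\,F_k, \tag{16}$$

*where $\tau_0=0$ and, for $k\ge1$, $\tau_k$ is bounded by $k$ and by (7). In particular, for all $i\ge0$,*

$$\frac{E_i}{E_0}\le U_{i+1}\le2\big(1+i(1-\rho^2)\big)\rho^i\le2\Big(1+\frac{4i}{\sqrt\kappa}\Big)\rho^i. \tag{17}$$

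**Proof:** Put $q=p_{d+1}+\tau_kh_{d+1}$. Then $q(0)=1$ and $q'(0)=\tau_k=-\pi_k'(0)$, so $q\pi_k\in\mathcal P_{k+d+1}$. By (5),

$$E_{k+d}\le\|q(A)f^k\|_A\le\|q\|_\infty F_k,$$

and Proposition 3.2 gives (16). The choice $k=0$ gives the first inequality in (17).

Next, $y=\operatorname{arsinh}(m\sinh g)$ satisfies $y\ge g$, so $e^y=2\sinh y+e^{-y}\le2m\sinh g+\rho$. Hence

$$U_m\le2e^{y-mg}\le2(2m\sinh g+\rho)\rho^m. \tag{18}$$

It remains to take $m=i+1$ and use $2\rho\sinh g=1-\rho^2\le4/\sqrt\kappa$. ∎

The bound (17) implies both inequalities in (2). This is clear for the second one. For the first, put $v=(i-1)g$ and use $1-\rho^2\le\min(1,2g)$ to get

$$E_{2i-1}/E_0\le2(2+4v)e^{-v}\rho^i<5\rho^i.$$

To compare the numbers of iterations, let $0<\varepsilon<1$, $L=\ln(1/\varepsilon)$, and

$$N(\varepsilon)=\min\{i:E_i\le\varepsilon E_0\},\qquad N_Q(\varepsilon)=\min\{k:F_k\le\varepsilon F_0\}.$$

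Since $F_{i+1}\le E_i$, we always have $N(\varepsilon)\ge N_Q(\varepsilon)-1$. The quantities $\sigma$ and $g\sqrt\kappa=g\coth(g/2)$ increase with $g$, and $g\sqrt\kappa\ge2$. Evaluating them at $\kappa=2$, we find

$$e^g<6,\qquad1\le\sigma<1.7,\qquad g\sqrt\kappa<2.5\qquad\text{for }\kappa\ge2. \tag{19}$$

**Theorem 4.2:** *The following statements hold for every problem (1) and every $\varepsilon\in(0,1)$:*

(i) *If $\kappa\ge2$, then*

$$N(\varepsilon)-N_Q(\varepsilon)<\frac1g\ln\Big(4\sigma\big(L+\ln(1+L)+9\big)\Big). \tag{20}$$

(ii) *Suppose that a polynomial $q$ of degree at most $s$ satisfies $q(0)=1$ and $|q(\lambda)|\le1/2$ at all non-zero eigenvalues of $A$. Then, whatever the value of $\kappa$,*

$$N(\varepsilon)-N_Q(\varepsilon)<s\big(\log_2(L+5)+3\big). \tag{21}$$

**Proof:** Let $k=N_Q(\varepsilon)$. Then $k\ge1$ and $F_{k-1}>\varepsilon F_0$, so Lemma 2.1 gives

$$\tau_k\le1+\frac{L+\ln2}{g\sqrt\kappa}. \tag{22}$$

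(i) Let $m\ge1$ and $u=mg$, so that $m\sinh g=\sigma u$. By (18) and $\cosh u-1\le e^u/2$, we have $U_m\le(2\sigma u+1)/(\cosh u-1)$. Together with (22), this gives

$$U_m+\tau_kH_m\le\frac{1+2\sigma(u+g\sqrt\kappa+L+\ln2)}{\cosh u-1}.$$

By (19), the right-hand side is at most one whenever

$$e^u\ge4\sigma(L+u+4.2). \tag{23}$$

Put $u_0=\ln(4\sigma(L+\ln(1+L)+9))$. Then

$$u_0\le\ln\big(36\sigma(1+L)\big)<4.8+\ln(1+L),$$

so (23) holds at $u_0$. It holds for all $u\ge u_0$, because $e^u/(L+u+4.2)$ is increasing. Taking $m=\lceil u_0/g\rceil$ and $d=m-1$ in (16), we get $E_{k+m-1}\le F_k\le\varepsilon E_0$. Since $m-1<u_0/g$, this proves (20).

(ii) Write $q=\prod_l(1-\alpha_l\lambda)$ with complex $\alpha_l$. Replacing each $\alpha_l$ by the nearest point of $[0,1]$ does not increase $|q(\lambda)|$ for $\lambda\ge1$, so we may assume $\alpha_l\in[0,1]$. Since one is an eigenvalue of $A$,

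$$\alpha=-q'(0)=\sum_l\alpha_l\ge1-q(1)\ge\tfrac12.$$

Let $j=\lceil\log_2(L+5)\rceil+1\ge4$ and

$$\tilde q=q^j\big(1+(j+\tau_k/\alpha)(1-q)\big).$$

Then $\tilde q(0)=1$ and $\tilde q'(0)=\tau_k$, so $\tilde q\pi_k\in\mathcal P_{k+s(j+1)}$. By (22), $\tau_k/\alpha\le L+2.7$. Using $L\le2^{j-1}-5$ and $j\ge4$, we get at every non-zero eigenvalue

$$|\tilde q|\le2^{-j}(1.5j+1.5L+5.05)\le\tfrac34+2^{-j}(1.5j-2.45)\le1.$$

Hence $E_{k+s(j+1)-1}\le F_k$, which proves (21). ∎

Since $1/g\le\sqrt\kappa/2$, part (i) bounds the delay by $\frac12\sqrt\kappa\,(\ln L+O(1))$ for $L\ge1$. Part (ii) is useful for clustered spectra, where $s$ can be much smaller than $\sqrt\kappa$.

## 5. Worst-case benchmarks

We show the sharpness of (17) and (20) on diagonal problems. Given numbers $\lambda_j\in[1,\kappa]$ that include $1$ and $\kappa$, and weights $\mu_j\ge0$, let

$$A=\operatorname{diag}(0,\lambda_1,\lambda_2,\dots),\qquad b=\big(1,\sqrt{\lambda_1\mu_1},\sqrt{\lambda_2\mu_2},\dots\big)^T.$$

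The system $Ax=b$ is inconsistent, its regular condition number is $\kappa$, and

$$\|p(A)\hat x\|_A^2=\sum_j\mu_jp(\lambda_j)^2.$$

Suppose that the first $M$ nodes are increasing and have positive weights, and define $c_j$ and $\Lambda$ for them as in Lemma 2.2. That lemma gives $\Lambda\le\sum_{j=1}^Mc_j|p(\lambda_j)|$ for every $p\in\mathcal P_M$. By (5) and the Cauchy–Schwarz inequality,

$$E_{M-1}\ge\Lambda\Big(\sum_{j=1}^Mc_j^2/\mu_j\Big)^{-1/2}. \tag{24}$$

This way of constructing a difficult right-hand side follows Greenbaum's argument for CG [7].

### 5.1. Benchmark with nearly the largest error

**Theorem 5.1:** *For each $\kappa>1$ and $i\ge1$, there is an inconsistent problem (1) of order $i+2$ with regular condition number $\kappa$ such that*

$$E_i\ge(U_{i+1}-U_{i+1}^3)\,E_0.$$

**Proof:** Let $m=i+1$, $u=mg$, and $U=U_m$. Choose $\gamma$ by (13) and write $y$ for $y(g)$. By (14), $y\le u$ and $U=1/\cosh(u-y)$. Take $\Pi$ and the nodes from Lemma 3.1 with $k=0$, and put $\mu_j=c_j$. Then $E_0^2=\sum_jc_j$, and (24) gives

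$$E_i/E_0\ge\Lambda\Big/\sum_jc_j.$$

Put $\eta=1-T=1-\tanh m\gamma$. Since $\cosh\gamma-\cosh g\le(\gamma-g)\sinh\gamma$, relation (13) implies $m\gamma\ge u+1$. Moreover, $8\cosh^2u\le2e^{2u}+6\le e^{2u+2}+1$ and $\cosh u\ge\cosh y\cosh(u-y)$. Hence

$$\eta\le\frac2{e^{2u+2}+1}\le\frac1{4\cosh^2u},\qquad\frac{\cosh y}{\cosh u}\le U. \tag{25}$$

With $R$ from (15), we have $\Pi=R-\eta B\cosh mt$. By (14), the derivative of $B\cosh mt$ at $t=g$ is $m\sinh(u+y)$. Thus $P'(0)=0$ for the polynomial

$$P=\Pi+\eta\zeta C_m,\qquad\zeta=\frac{\sinh(u+y)}{\sinh u}=\cosh y+\sinh y\coth u\le2\cosh y.$$

Using (9) and (25), we obtain

$$P(0)=\frac1U+\eta(\zeta-\cosh y)\cosh u\le\frac1U+\frac U4$$

and

$$(-1)^{j-1}P(\lambda_j)\ge1-\eta-\eta\zeta\ge1-3\eta\cosh y\ge1-\tfrac34U^2.$$

Lemma 2.2 applied to $P$ now gives

$$\frac\Lambda{\sum_jc_j}\ge U\,\frac{4-3U^2}{4+U^2}\ge U(1-U^2).\qquad\blacksquare$$

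For fixed $\kappa$, we have $U_{i+1}\sim2(1-\rho^2)i\rho^i$. Thus the worst case has the rate $\rho$, but no bound of the form $E_i\le c(\kappa)\rho^iE_0$ holds for all problems.

### 5.2. Benchmark with nearly the largest delay

Theorem 5.1 does not by itself bound the delay from below. For that we need a single problem on which cgSLS is slow while CGQ has already reached the required precision. This is the purpose of the weight $G$ in Lemma 3.1.

**Theorem 5.2:** *There is an absolute constant $L_0$ with the following property. For each $\kappa\ge2$ and each $\varepsilon$ with $L=\ln(1/\varepsilon)\ge L_0$, there is an inconsistent problem (1) with regular condition number $\kappa$ such that*

$$N(\varepsilon)-N_Q(\varepsilon)\ge\Big\lfloor\frac1g\ln\big(4\sigma(L-\ln L)\big)\Big\rfloor. \tag{26}$$

**Proof:** We assume that $L$ is large. By (19), all the $O$-terms below have absolute constants.

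Let $m$ be the right-hand side of (26), and let $k$ be the largest integer with $\varepsilon\cosh kg\le1/L$. Put

$$\delta=\varepsilon\cosh kg\le1/L,\qquad u=mg,\qquad M=k+m.$$

Then $k,m\ge1$ and

$$kg=L-\ln L+O(1),\qquad u=\ln L+O(1). \tag{27}$$

Take $\Pi$ and the nodes from Lemma 3.1 with these $k,m,\delta$ and with $\gamma=g$. Denote $G_j=G(\theta_j)$ and $c^*=\sum_{j=1}^Mc_jG_j$. Let $\lambda_{M+1}$ be any zero of $C_k$, and choose the weights

$$\mu_j=c_j/G_j\quad(j\le M),\qquad\mu_{M+1}=c^*/\delta^2-\sum_{j=1}^M\mu_j.$$

The last weight is non-negative because $G_j\ge\delta$, and we have $E_0^2=c^*/\delta^2$.

To estimate the error of CGQ, we use the polynomial $C_k/\cosh kg$. Since $|C_k(\lambda_j)|\le G_j$ for $j\le M$ and $C_k(\lambda_{M+1})=0$,

$$F_k^2\le c^*/\cosh^2kg=\varepsilon^2E_0^2.$$

Thus $N_Q(\varepsilon)\le k$. On the other hand, (24) gives

$$\frac{E_{M-1}}{E_0}\ge\frac{\delta\Lambda}{c^*}=\frac\varepsilon\Theta,\qquad\Theta=\frac{c^*}{\Lambda\cosh kg}.$$

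It is enough to prove $\Theta<1$, since then $N(\varepsilon)\ge M=k+m$.

By (9) and the equality case of Lemma 2.2, $Tc^*\le\Pi'(0)+\Lambda\Pi(0)$. We have $\Pi=XW$, where $\dot X(g)\ge0$, and $W(g)\ge0$ by (10) and (11). Hence $\Pi'(0)\le-X(g)\dot W(g)/\sqrt\kappa$ and

$$\Theta\le\frac{X(g)}{T\cosh kg}\Big(W(g)-\frac{\dot W(g)}{\sqrt\kappa\,\Lambda}\Big). \tag{28}$$

Since $T\ge\tanh u$, the first factor satisfies

$$\frac{X(g)}{T\cosh kg}\le\frac{(1+\delta)\cosh u}{\tanh u}=\frac{e^u}2\big(1+O(1/L)\big).$$

To estimate the second factor, we differentiate $\beta$ in (11). For $t>0$,

$$\dot\beta=\frac{\delta k}{1+(1-\delta^2)\sinh^2kt},\qquad|\ddot\beta|\le2k\dot\beta.$$

As $\delta\le1/2$, both $g\dot\beta(g)$ and $g^2\ddot\beta(g)$ are $O(1)$. Differentiating $\omega$ in (11) and using (27), we get

$$0\le g\dot\omega(g)\le\frac{u+O(1)}{\cosh^2u},\qquad g^2|\ddot\omega(g)|=O(u^2e^{-2u})=O(1/L).$$

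Therefore (10) gives

$$W(g)\le4\sigma\big(\ln L+O(1)\big)e^{-2u},\qquad-\dot W(g)\le\frac{1+O(1/L)}{2\sigma g}.$$

Finally, by (9), (19), and (27),

$$g\sqrt\kappa\,\Lambda\ge Mg-\tfrac32g\sqrt\kappa=L+O(1).$$

Put $v=e^u/(4\sigma L)$. By the choice of $m$ and (19), $1/7\le v\le1-(\ln L)/L$. Substituting the above estimates into (28), we obtain

$$\Theta\le v+\frac{\ln L}{2vL}+O(1/L).$$

For large $L$, the sum of the first two terms increases with $v$ on $[1/7,1]$. Hence

$$\Theta\le1-\frac{\ln L}{2L}+O(1/L),$$

which is less than one once $L$ exceeds an absolute constant. ∎

The logarithms in (20) and (26) both equal $\ln(4\sigma L)+O((\ln L)/L)$, and the delay is an integer. Thus Theorems 4.2(i) and 5.2 prove (4).

## 6. Comments and conclusions

We have determined the worst relative error of cgSLS at every step within a factor $1-U_{i+1}^2$. We have also bounded the delay of cgSLS behind CGQ on every problem, and shown that for $\kappa\ge2$ the bound is asymptotically sharp as $\varepsilon\to0$, including the constant inside the logarithm.

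As an illustration, take $\kappa=800$, as in the first benchmark of [4], and $\varepsilon=10^{-10}$. The bounds (2) guarantee this precision after about 520 iterations, and (17) after about 390. By (20), cgSLS needs at most 70 iterations more than CGQ, however fast CGQ happens to converge.

The lower bounds are not specific to cgSLS. If $b\notin\mathrm{Im}A$, then $\mathcal K^{i+1}(A,b)\cap\mathrm{Im}A=\mathcal K^i(A,Ab)$, so they apply to every method whose $i$th iterate lies in this intersection. The upper bounds, applied with $A^{1/2}b$ in place of $b$, carry over to the minimal residual methods on the same Krylov spaces, with the error measured by $\|Ax-Qb\|$. The effect of rounding errors is not covered by our analysis.
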